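# Choosing a Moderation Window under Worst-Case Switching Is PSPACE-Hard: A Sharp Threshold at 2θ − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a computationally bounded platform can moderate in the model of Dwork, Hays, Kleinberg and Raghavan. Users speak from points on a line and participate when they like at least a fraction θ of the content. Knowing the population and its initial adopters, the platform fixes a window of permitted speech. It is scored by its long-run size under the worst order of user decisions. For θ > 1/2, a known cubic-time algorithm obtains a 2θ − 1 fraction of the best window's score.

We prove that this is optimal. For every fixed rational θ ∈ (1/2, 1), achieving any larger constant fraction is PSPACE-hard, even if all users have threshold θ. For rational θ ∈ (0, 1/2], even a certain inverse-polynomial fraction is PSPACE-hard. By contrast, the largest compatible community can be found in polynomial time if all thresholds are at least 1/2, and is NP-hard to find for each common rational threshold in (0, 1/2). Our construction also answers the open question of Dwork et al. on the price of robustness.

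## 1 Introduction

A platform that changes its speech rules also changes its audience. Some users are removed, others leave because they miss them, and still others arrive because they did not like them. Choosing rules well therefore requires a forecast of how these reactions will unfold.

Dwork, Hays, Kleinberg and Raghavan [1] gave a simple model of this problem. Each user speaks from a point on a line and enjoys an interval of that line, and the platform permits a *window* of speech. Their central theorem concerns users who each need to like at least a fraction θ > 1/2 of what they see. It finds a window that keeps a 2θ − 1 fraction of the *largest compatible community*, the largest group whose members would all be willing to stay together.

That window is cautious. It protects a set of users who like everything it permits, so no forecast is needed. On some populations no window does substantially better [1]. On many others a wider window keeps far more users, because they tolerate some disagreement. Can a platform find such a window when one exists?

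**The present work: the limits of efficient moderation.** We show that in general it cannot, unless P = PSPACE. For every rational common threshold θ ∈ (0, 1), no polynomial-time algorithm guarantees a constant fraction of the best window's value larger than max{0, 2θ − 1} (Section 3). There are only quadratically many distinct windows, so the difficulty lies entirely in forecasting. Users on a line, all with the same threshold, can carry out any polynomial-space computation by joining and leaving.

Section 4 turns to the largest compatible community, which is an optimum over exponentially many sets. We compute it exactly when all thresholds are at least 1/2, and show that 1/2 is the boundary of tractability. In Section 5 we answer a question from [1, Appendix A], which asks how much of the best window's value can be protected against small changes in the population. In the worst case the answer is again max{0, 2θ − 1}. Proofs are deferred to Appendix A.

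Our lower bounds for windows use the model and objective of [1] unchanged. Windows are static, the order of decisions is worst-case, and the initial adopters are part of the input. The hard instances have many initial adopters, so they describe an established platform.

**Related work.** The closest work is [1], which bounds the gap between windows and compatible communities. It computes the largest compatible community when θ = 1, and when all users share a threshold and a left endpoint. It gives no computational lower bounds, and we know of none for this model. We borrow from it the fact that a compatible community has a universally liked center, and the use of one-sided "spoilers" who join, drive others away and leave.

The model generalizes Schelling's bounded neighborhood model [10]. Hardness results for Schelling games [2, 3] concern agents who choose locations in a graph. PSPACE-completeness of game dynamics is known for graphical games [4], for other succinctly described games [8], and for agents whose reactions are given by circuits [7]. Those settings allow a reduction to tailor who reacts to whom, or how. Here every user affects every other, and each has just two endpoints with which to tell the others apart. Our way around this uses a threshold cascade in the style of Granovetter [6] as a program counter.

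## 2 A Model of Participation and Moderation

We recall the model of [1].

**Users.** A population $P$ has $N$ users. User $i$ has a speech point $p_i$, an interval $[l_i,r_i]\ni p_i$ and a threshold $\theta_i$. User $i$ *likes* $j$ if $p_j\in[l_i,r_i]$ and *dislikes* $j$ otherwise. A user is *willing* if they like at least a $\theta_i$ fraction of the other users on the platform. A set is *compatible* if all its members are willing when exactly that set is present. The largest size of a compatible set is $s_{\rm opt}(P)$.

**Windows and switching.** The population includes a set of initial adopters. The platform picks a closed interval $I$ and bans everyone who speaks outside it. Permitted users are then *asked* one at a time. A willing user joins or stays, and an unwilling user leaves or stays out. A switching order must ask each permitted user infinitely often. The value of $I$ is
$$s(P,I)=\min_{\text{orders}}\ \liminf_{t\to\infty}\ (\text{number of users present at time }t).$$
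Let $s_{\rm win}(P)=\max_I s(P,I)$. A window is *full* if it bans nobody.

**Conventions.** Unless stated otherwise, all users share a fixed rational threshold $\theta\in(0,1)$ with denominator $q$. We write $\bar\theta=1-\theta$. Implicit constants depend only on θ. A user who likes $u$ others present and dislikes $w$ is willing exactly when $\bar\theta u\ge\theta w$. In particular, the user is
$$\text{willing if }u\ge qw,\qquad\text{unwilling if }w\ge qu\text{ and }w>0.\tag{1}$$

## 3 How hard is it to choose a window?

For θ > 1/2, Theorem 3.2 of [1] finds in $O(N^3)$ time a window of value at least $(2\theta-1)s_{\rm opt}(P)\ge(2\theta-1)s_{\rm win}(P)$. Our main result matches this guarantee.

**Theorem 3.1.** *Fix a rational θ ∈ (0, 1). Given a population with common threshold θ and its initial adopters, it is PSPACE-hard to find a window $I$ such that*

1. *$s(P,I)\ge(2\theta-1+\varepsilon)\,s_{\rm win}(P)$, if θ > 1/2, for any fixed $\varepsilon\in(0,2-2\theta]$;*
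2. *$s(P,I)\ge N^{-1/20}\,s_{\rm win}(P)$, if θ ≤ 1/2.*

*An optimal window can be found in polynomial space.*

In other words, an efficient algorithm that tries to forecast user reactions has no better worst-case ratio than one that avoids forecasting. In our instances, the hard decision is whether to moderate at all.

**Theorem 3.2.** *For every rational common threshold θ ∈ (0, 1), deciding whether the full window has value at least a given number is PSPACE-complete. Moreover, for some δ > 0 and arbitrarily large $n$, there is a population of size $O(n^4)$ with the following property. Under the full window, $n$ of its initial adopters stay for $2^{n^\delta}$ steps in every order, yet that window has value $O(n^{1/4})$.*

Thus a long period of calm says little about a policy's value. Both theorems combine two constructions.

### 3.1 Can a community compute?

Consider a few users at the left edge of a large, motionless community. Each can dislike some of the others to their left. Each can also shift their own utility by a constant, by placing their right endpoint suitably. This suggests the following abstraction.

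A *device* is a list of users $1,\dots,D$, followed by any positive number of identical *alarm* users. User $i$ has a cut $\kappa_i<\min\{i,D\}$ and an integer offset $e_i$ with $|e_i|\le D$. When the set $Z$ of these users is present, $i$ is willing exactly if the *score*
$$\bar\theta\,|Z\setminus\{i\}|-|Z\cap\{1,\dots,\kappa_i\}|-e_i\tag{2}$$
is nonnegative. An initial set containing no alarm user is given. The alarm *can be raised* if some sequence of decisions makes an alarm user join.

**Proposition 3.3.** *For every rational θ ∈ (0, 1), deciding whether the alarm of a device can be raised is PSPACE-hard.*

Our device has two rows of memory and a ladder of users that repeatedly fills and empties. One row can be rewritten at the top of the ladder and the other at the bottom. Moving along the ladder checks the rewritten row against the other one. The switching order can tamper with memory during these checks. We arrange that tampering leaves an imbalance between the rows which can never be repaired and which blocks the alarm.

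### 3.2 From a device to a fragile platform

**Proposition 3.4.** *Given a device, let $G=q^2(D+1)$. Let $n$ be at least a sufficiently large constant times $G^2$, with $\theta(n+2G)$ an integer. One can build in time polynomial in $n$ a population of $O(n^4)$ users with common threshold θ. It contains the device and $n$ initial adopters called members, and it satisfies the following.*

* *(a) Under the full window, until an alarm user joins, no member leaves and the device follows (2).*
* *(b) If the alarm can be raised, the full window has value at most $3G$.*
* *(c) Every other window has value at most $c+O(G)$ if θ > 1/2, and $O(c)$ if θ ≤ 1/2.*
* *(d) Some window has value at least $c$.*

*Here $c=(2\theta-1)n+O(G)$ if θ > 1/2. If θ ≤ 1/2, then $c$ may be any integer in $[10qG,\sqrt n]$.*

Intuitively, many outsiders are almost willing to join, and two groups of extreme speakers keep them away. Any window that is not full bans one of these groups and lets the outsiders in. The alarm lets them in as well. They then drive off members and leave.

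## 4 How hard is it to find the largest compatible community?

**Theorem 4.1.** *If every user's threshold is at least 1/2, a largest compatible community can be found in polynomial time. The thresholds need not be equal. For each rational θ ∈ (0, 1/2), deciding whether $s_{\rm opt}(P)\ge k$ is NP-complete for populations with common threshold θ.*

When thresholds are at least 1/2, everyone in a compatible community likes its median speaker. They therefore agree that speech closer to the median is better, and this permits a greedy algorithm. Below 1/2, users can pull in opposite directions.

## 5 What is the price of robustness?

Let $\tilde s_k(P,I)$ be the least value of $I$ after at most $k$ users are added to or removed from $P$. For θ > 1/2, some window has $\tilde s_k(P,I)\ge(2\theta-1)s_{\rm opt}(P)-k$ [1, Appendix A]. Dwork et al. ask whether a nontrivial bound holds in terms of the smaller benchmark $s_{\rm win}(P)$. We show that the bound inherited from $s_{\rm opt}$ is the best possible.

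**Theorem 5.1.** *For every rational θ ∈ (0, 1), there are populations with common threshold θ and arbitrarily large $s_{\rm win}(P)$ such that, for all $k\ge1$,*
$$\max_I\tilde s_k(P,I)\le\max\{0,2\theta-1\}\,s_{\rm win}(P)+O(1).$$

## 6 Conclusion and extensions

For θ > 1/2, the factor 2θ − 1 was known to measure what windows lose against the best compatible community. We have shown that it also measures what efficient computation loses against the best window, and what robustness to a single departure costs. Two restrictions of our results suggest further questions.

**Random switching.** Our device stores information in users who are not asked for a long time. We do not know the approximation threshold under a uniformly random order.

**New platforms.** Our populations rely on their initial adopters. The best ratio for a platform that starts empty remains open.

## A Deferred Proofs

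We begin with two facts from [1].

**Lemma A.1.** *(i) $s(P,I)$ is at most the largest size of a compatible set of permitted users. (ii) If all thresholds are at least θ ≥ 1/2, a compatible set of size $k\ge1$ has at least $\max\{1,(2\theta-1)k\}$ members who are liked by all its members.*

*Proof.* For (i), ask everyone once, then remove unwilling users until none remains, and repeat.

For (ii), sort the set by speech point and put $h=\lfloor\bar\theta(k-1)\rfloor$. Each member dislikes at most $h$ members. An interval that misses a member of rank in $[h+1,k-h]$ also misses everyone on one side of that member, so it misses more than $h$ members. Hence these $k-2h$ members are liked by all. ∎

### A.1 Proof of Proposition 3.3

**The source problem.** We are given $x^0\in\{0,1\}^m$ and $f=(f_1,\dots,f_m)$, where each $f_j$ is a CNF formula without negations. The question is whether $f^t(x^0)_1=1$ for some $t\ge0$.

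This problem is PSPACE-hard by a standard encoding. Write a polynomial-space machine as a local rule φ acting on triples of adjacent symbols of a cyclic tape. Use one variable for each position and symbol. Position $j$ next holds σ exactly if, for each triple $w$ with $\varphi(w)\ne\sigma$, one of the positions $j-1,j,j+1$ holds a symbol other than the one $w$ prescribes. This is a CNF without negations. Let variable 1 indicate acceptance, and pad so that $q$ divides $m$.

**The construction.** Let $W=20q^2\theta m$. Then $q\mid W$, $W\ge20qm$ and $\bar\theta W\ge20m$. The list has three parts, in this order.

* The *brake* $B$ has $\bar\theta W/\theta$ users. Its first and second halves are $B_1$ and $B_2$.
* The *data* consists of cells $1,\dots,2m$, each with a left user and a right user. The first $m$ cells form row $Y$ and the others form row $X$.
* The *ladder* consists of rungs $1,\dots,A$ of $W$ users each. Put $H=AW$.

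Let $b_1,b_2,\xi,\eta,z$ count the users present from $B_1$, $B_2$, $X$, $Y$ and the ladder, respectively. Put $b=b_1+b_2$ and $v=\xi+\eta$. Counts are taken before a move, and a prime means that the user being asked is excluded. The table gives the cuts, the offsets, and the resulting scores while no alarm user is present.

| User | Disliked prefix | Offset | Score |
|---|---|---|---|
| $B$ | empty | $\bar\theta(\lvert B\rvert+2m)$ | $\bar\theta(b'+v+z-\lvert B\rvert-2m)$ |
| $Y$ | $B$ | $\bar\theta(2m-W)$ | $\bar\theta(z+v'-2m+W)-\theta b$ |
| $X$ | $B_1$ | $\bar\theta(\lvert B_2\rvert+H+2m)$ | $\bar\theta(b_2+z+v'-\lvert B_2\rvert-H-2m)-\theta b_1$ |
| rung $a$ | $B$ and a prefix of the data | $\bar\theta((a-1)W+2m)-\tau$ | $\bar\theta(z'-(a-1)W)-\theta b+\rho$ |

In the last line,
$$\rho=\bar\theta(v-2m)+\tau-o,$$
where $o$ counts the disliked data users present. Let $o_k$ count the data users present up to and including the left user of cell $k$. There are three kinds of ladder user.

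* A *plain* user has $o=0$ and $\tau=0$.
* An *R-reader of cell $k$* has $o=o_k$ and $\tau=k-1$.
* An *L-reader of cell $k$* has $o=o_k$ and $\tau=k$.

In every case $|\rho|\le6m$. Say that cell $k$ *reads R* if $o_k\le k-1$ and *reads L* otherwise. When $v=2m$, ρ is an integer. An R-reader then has $\rho\ge0$ exactly if its cell reads R, and an L-reader has $\rho\le0$ exactly if its cell reads L. The rows store vectors $x,y\in\{0,1\}^m$ defined by
$$x_j=1\iff\text{cell }m+j\text{ reads R},\qquad y_j=1\iff\text{cell }j\text{ reads L}.$$

The rungs are grouped into *modules* of three, whose first and third rungs are plain. The first $q$ modules and the last module are entirely plain. Between them lie the following *test modules*.

* For each $j$ and each clause Γ of $f_j$, there is a module whose middle rung consists of R-readers of cell $j$ and of the cells $m+i$ with $i\in\Gamma$.
* For each $j$, there is a module whose middle rung consists of L-readers of cells $j$ and $m+j$.

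Each listed type of reader occurs at least $q$ times in its rung.

Alarm users have the cut and offset of an R-reader of cell $m+1$ in a rung $A+1$. Let χ ∈ {0, 1} indicate that the left user of that cell is present. The first alarm user to join has score
$$\bar\theta(z-H)-\theta b+\bar\theta(\xi-m)-\theta(\eta-m)-\chi.\tag{3}$$

All offsets are integers of absolute value at most $D$. Call the data *regular* if each cell has exactly one user present. Initially the brake is full, the ladder is empty, and the data is regular with $x=x^0$.

Since $0\le\theta b\le\bar\theta W$, a user of rung $a$ can
$$\text{join only if }\ \bar\theta(z-(a-1)W)+\rho\ge0,\qquad\text{leave only if }\ \bar\theta(z-1-aW)+\rho<0.\tag{4}$$
The first condition is also sufficient when $b=0$, and the second when $b=|B|$. As $|\rho|\le0.3\,\bar\theta W$, condition (4) shows that
$$\text{joining needs }z\ge(a-\tfrac32)W,\qquad\text{leaving needs }z\le(a+\tfrac12)W.\tag{5}$$
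For a plain user, it shows that
$$\text{joining needs }z+v\ge(a-1)W+2m,\qquad\text{leaving needs }z+v\le aW+2m.\tag{6}$$

**If the machine accepts, the alarm can be raised.** Start with regular data, a full brake and an empty ladder. The following steps replace $x$ by $f(x)$.

1. All present $Y$ users leave. The brake then leaves. Now $Y$ users are willing, and we admit one per cell so that $y=f(x)$.
2. Fill the rungs in order. Plain users and L-readers have $\rho\ge0$. In a rung of R-readers, some type has $\rho=0$ because $y=f(x)$. After $q$ users of that type join, (4) admits the others, since they have $\rho\ge-1$.
3. If $x_1=1$, then (3) is zero and the alarm is raised. Otherwise $B_2$ joins, then all absent $X$ users join, and then $B_1$ joins. Each $X$ user now has score at most $2m-\bar\theta W/2<0$. Remove one per cell so that $x=y$.
4. Empty the rungs in reverse order. Plain users and R-readers have $\rho\le0$. In a rung of L-readers, some type has $\rho=0$ because $x=y$. After $q$ users of that type leave, (4) releases the others, since they have $\rho\le1$.

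Repeating these steps raises the alarm if $f^t(x^0)_1=1$ for some $t$.

**If the alarm can be raised, the machine accepts.** Fix a sequence of moves that ends when the first alarm user joins.

*Step 1: the data changes only at the ends of the ladder.* A *top episode* starts when an $X$ user joins, unless one is already in progress. It ends just before the next departure from the ladder. By the table, just before it starts we have
$$z+v\ge H+2m,\qquad z\ge H-2m,\qquad b_2\ge|B_2|-2m.$$
During the episode $z\ge H-2m>|B|+2m$, so no user of $B$ or $Y$ can leave. The alarm's score is at most $-\bar\theta W/2+8m<0$. By (5), the departure that ends the episode is from rung $A$, so (6) gives $z+v\le H+2m$ at that point. Neither $z$ nor η has decreased. Hence ξ is no larger after the episode than before it.

A *bottom episode* starts when a $Y$ user leaves, unless one is already in progress. It ends just before the next arrival in the ladder. Just before it starts, $z+v\le2m$. During it $z\le2m$, so no $X$ user or alarm user can join. By (5), the arrival that ends it is in rung 1, so (6) gives $z+v\ge2m$ at that point. Neither $z$ nor ξ has increased. Hence η is no smaller after the episode than before it.

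Episodes are therefore disjoint. Outside them, no $X$ user joins and no $Y$ user leaves. If we regard each episode as a single step, ξ never increases and η never decreases, and both start at $m$.

The alarm joins outside an episode, so each of the five terms of (3) is at most zero at that time. All five must then vanish. It follows that:

* $\xi=\eta=m$ at all times outside episodes, and no data user moves outside an episode;
* top episodes leave $y$ unchanged, and bottom episodes leave $x$ unchanged;
* when the alarm joins, $b=0$ and $x_1=1$.

*Step 2: modules fill in order.* Let $a$ be a multiple of 3 with $0<a<A$. We claim that at all times, either all rungs up to $a$ are full or all later rungs are empty.

Outside episodes $v=2m$, and rungs $a$ and $a+1$ are plain. By (5) and (6), a user above rung $a$ joins only if $z\ge aW$, and a user at or below it leaves only if $z\le aW$. Both kinds of move preserve the claim. In a top episode the ladder only gains users, and its lower part is already full because $z>aW$. In a bottom episode it only loses users, and its upper part is already empty. This proves the claim.

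*Step 3: every test is performed.* Consider a stretch of time containing no episode, and a test module with rungs $a+1,a+2,a+3$.

Suppose the module goes from empty to full. By Step 2, all later rungs also start empty. The first arrival above rung $a+1$ therefore occurs with $z\le(a+1)W$. By (5) it is in rung $a+2$, and by (4) that user has $\rho\ge0$.

Suppose instead that the module goes from full to empty. All earlier rungs start full, so the first departure below rung $a+3$ occurs with $z\ge(a+2)W$. By (5) it is from rung $a+2$. By (4) that user has $\rho<\bar\theta$, and hence $\rho\le0$.

Consequently, if all test modules fill during such a stretch then $y\le f(x)$ coordinatewise. If they all empty, then $x\le y$.

*Step 4: induction.* Treat the initial state as a bottom episode. If a bottom episode is followed by a top episode, Step 2 shows that all test modules fill in between, so $y\le f(x)$. If a top episode is followed by a bottom episode, they all empty, so $x\le y$.

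They also all empty if a top episode is followed by the alarm. Indeed, $b$ must fall from a positive value to zero. A brake user can leave only when $z\le|B|\le qW$, and then all test modules are empty.

Consecutive episodes of the same type leave the other row unchanged, and $f$ is monotone. By induction, $x\le f^t(x^0)$ when the alarm joins, where $t$ counts the passages from a bottom episode to a top episode. Since $x_1=1$, we get $f^t(x^0)_1=1$. Note that $t$ is at most the number of moves. ∎

### A.2 Proof of Proposition 3.4

Call a user *right-looking* if their speech point is their left endpoint, and *left-looking* if it is their right endpoint. Put
$$d=\lceil\theta(n+2G)\rceil-1,\qquad \ell=n-\lceil\theta(n+4G)\rceil,\qquad c_0=10qG.$$
If θ > 1/2, put $c=n-2\ell$. In both cases $c_0\le c\le d<n$ and $\ell+c\ge\theta(n+4G)$.

**The construction.** There are five kinds of user.

* *Members* speak at $1,\dots,n$. The first ℓ form the *left wing*, where member $j$ has interval $[j,n]$. The next $c$ form the *core* and have interval $[1,n]$. The others form the *right wing*, where member $j$ has interval $[1,j]$.
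* *Guards* like everyone. There are $G$ at $-1$ and $G$ at $n+1$.
* *Device users* $1,\dots,D$ speak at increasing points of $(-1,0)$, and $G/q$ alarm users speak at 2. For each such user $i$, the interval runs from the point of device user $\kappa_i+1$ to the integer $\theta(n+2G)-e_i$.
* *Igniters* lie in the gaps $(j,j+1)$. We use all gaps with $1\le j<n$ if θ > 1/2, and only those with $1\le j\le\ell$ otherwise. Gap $j$ has $q(n+4G)$ igniters at distinct points $p$, with intervals $[p,\min\{j+d,n\}]$.
* *Sweepers* lie between the members and igniters, whom we call *posts*. A *site* is $(0,1)$ or an open interval between consecutive posts in a gap that has igniters. Each site has a *squad* of sweepers with intervals $[p,\min\{p+2,n\}]$. If θ > 1/2, it has a second squad with intervals $[\max\{p-2,0\},p]$. All sweepers have distinct points, and each squad has $q$ times as many users as there are non-sweepers.

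There are $O(n^2)$ posts and $O(n^4)$ users. We call the guards, device users and alarm users *extras*. There are at most $3G$ extras. The initial adopters are the members, the guards and the device's initial set.

**Parts (a) and (d).** Suppose that only device users other than alarm users have moved. Each member likes at least $\theta(n+4G)$ others and stays. An igniter likes at most $d<\theta(n+2G)$ users present and a sweeper likes at most three, so both stay out. For device user $i$, the number of others liked minus θ times the number of others present is
$$\theta(n+2G)-e_i+|Z\setminus\{i\}|-|Z\cap\{1,\dots,\kappa_i\}|-\theta\bigl(n+2G+|Z\setminus\{i\}|\bigr).$$
This equals (2), which proves (a). For (d), core members like all speech in the window $[\ell+1,\ell+c]$.

**Two maneuvers.** To *ignite* a set of consecutive igniters in one gap, ask them from right to left. If the first joins, then all do, because each likes the previous one and everyone the previous one likes.

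Now suppose no sweeper is present, an ignited set $F$ outnumbers the other users present by a factor of at least $q$, and the site just left of $F$ lies in the window. A *left sweep* proceeds as follows, with each step justified by (1).

1. The right-looking squad of that site joins from right to left, since its users like $F$.
2. The right-looking squad of the next site to the left joins in the same way, since its users like the previous squad.
3. The previous squad leaves from right to left. When asked, each of its users likes no sweeper present and dislikes the new squad.

Repeat steps 2 and 3 until the squad present is at the leftmost site contained in the window. Every post that dislikes this site is then unwilling. For θ > 1/2, a *right sweep* is the mirror image, using left-looking squads.

We will also use the following consequence of (1).

(†) If at least $c_0$ core members are present, a sweeper who likes no sweeper present and at most one igniter present is unwilling.

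Indeed, such a sweeper likes at most $4+G/q\le2G$ users and dislikes at least $c_0-3$.

**Part (b).** Raise the alarm by asking only device users. All alarm users can then join, since each arrival increases their score. The rightmost igniter of gap 1 likes $d+G/q$ of at most $n+2G+D+G/q$ users. It is willing, because $d\ge\theta(n+2G)-1$ and $\bar\theta G/q\ge D+1$.

Ignite gap 1 and sweep left to the site $(0,1)$. Every post dislikes this site, so all posts leave when asked. Now ask the squad from right to left. Each of its users likes at most the $G/q$ alarm users and dislikes at least $G$ guards, so it leaves. For the same reason, no post or sweeper ever joins again. At most $3G$ users remain.

**Part (c): the first ignition.** Let $I$ be a window that is not full. It bans a group of guards, so at most $n+G+D$ users are present at the start. Suppose $I$ contains at least $c_0$ members, and its first member $j$ begins a gap with igniters. We claim that the rightmost of these igniters is initially willing.

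If $I$ contains member $j+d$, the igniter likes $d\ge\theta(n+G+D)$ users. Otherwise it likes at least $c_0-1$ users and dislikes at most $3G+1$, so (1) applies.

**Part (c) for θ > 1/2.** Suppose first that $I$ contains fewer than $c_0$ core members. Among posts and sweepers, two right-looking users cannot both like each other, and neither can two left-looking users. So a set of permitted users who all like each other has size at most $c_0+3G+2$. Lemma A.1 gives $s(P,I)=O(G)$.

Otherwise, repeat the following round forever.

1. Ignite a gap. In the first round, use the first ignition. In later rounds, use the gap after the first core member in $I$.
2. Sweep right. Ask all permitted right-wing members other than the last post in $I$. They leave or stay out. Then ask the squad from left to right. It is far from every igniter present, so it leaves by (†).
3. Sweep left. Ask all permitted left-wing members and igniters other than the first post in $I$. They leave or stay out. Then ask the squad from right to left. It leaves by (†).
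4. Ask all permitted sweepers, core members and extras, and the first and last posts. Sweepers stay out by (†), and core members stay by (1).

Each round asks every permitted user. It ends with the core members in $I$, at most $4G$ other users, and no sweepers. The first igniter of the next round therefore likes at least $c_0-1$ users and dislikes at most $4G+1$, using $c\le d$. So the next round can start, and $s(P,I)\le c+4G$.

**Part (c) for θ ≤ 1/2.** Let $T$ consist of the core and the extras, so $|T|\le2c$. Put $K=3q^2c$, which is less than the number of igniters in a gap. Let $S$ be any compatible set of permitted users. A member of $S$ who likes at most $u$ others in $S$ forces $|S|\le qu+1$.

If $I$ contains no right-wing member, then either $S\subseteq T$ or the rightmost user of $S\setminus T$ likes only users of $T$. So $|S|=O(c)$.

Suppose instead that $I$ contains at most $K$ right-looking posts. Consider the rightmost sweeper in $S$ or, if there is none, the leftmost right-wing member in $S$. This user likes at most $K+|T|$ others in $S$. If neither exists, then $|S|\le K+|T|$. Again $|S|=O(c)$. Lemma A.1 settles both cases.

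In the remaining case, $I$ contains the whole core, the set $F$ of the last $K$ igniters, and the site just left of $F$. To *trim*, repeatedly ask the leftmost right-wing member present, until one stays or none remains. If at most $2c$ users outside the right wing are present, trimming leaves at most $3qc$ users in total.

If $I$ contains a left-wing member, perform the first ignition and step 3 above. Then trim, whether or not it does. From there, repeat this round forever: ignite $F$, perform steps 3 and 4, ask every permitted right-wing member, and trim.

The first igniter of $F$ likes the whole core and dislikes at most $4G+(n-\ell-d)\le6G$ users, so it joins. The sweep can start because $|F|=q\cdot3qc$. Each round asks everyone and ends with the core present and at most $3qc$ users in total. Hence $s(P,I)\le3qc$. ∎

### A.3 Proofs of Theorems 3.1, 3.2 and 5.1

**Polynomial space.** We have $s(P,I)\le k$ exactly if some reachable state of size at most $k$ lies on a cycle of decisions that asks every permitted user. This can be checked in nondeterministic polynomial space, and hence in polynomial space by Savitch's theorem [9]. There are $O(N^2)$ distinct windows to compare.

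**Theorem 3.1.** Take a device from Proposition 3.3, padded so that $G$ is large. Apply Proposition 3.4 with $n=G^4$, for which $\theta(n+2G)$ is an integer. If θ ≤ 1/2, take $c=\sqrt n$.

Suppose the alarm cannot be raised. Then the full window has value at least $n$. Every other window obtains at most a $2\theta-1+o(1)$ fraction of this if θ > 1/2, and an $O(n^{-1/2})$ fraction otherwise.

Suppose the alarm can be raised. Then the full window obtains at most a fraction $3G/c=O(n^{-1/4})$ of $s_{\rm win}(P)$.

Since $N^{-1/20}=\Omega(n^{-1/5})$, a window with the stated guarantee is full exactly when the alarm cannot be raised. ∎

**Theorem 3.2.** In the same population, the full window has value at least $n$ if the alarm cannot be raised, and at most $3n^{1/4}$ if it can. This gives hardness.

For the second statement, start from a machine that runs a binary counter and accepts only when it overflows. By the last sentence of Appendix A.1, raising the alarm takes at least as many moves as the machine takes steps. That number is at least $2^{n^\delta}$, since $n$ is polynomial in the length of the counter. By Proposition 3.4(a), no member leaves earlier. ∎

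**Theorem 5.1.** Use the population of Appendix A.2 with no device or alarm users, so that $G=q^2$. If θ ≤ 1/2, take $c=c_0$. Integrality of $\theta(n+2G)$ was needed only to embed the device. We instead choose a large $n$ for which $\theta(n+2G-1)$ is an integer. This integer is then $d$.

Nobody moves under the full window, so $s_{\rm win}(P)\ge n$. Every other window satisfies the required bound without any change to the population, by part (c).

For the full window, remove one guard. The rightmost igniter of gap 1 now likes exactly a θ fraction of the platform and is willing. The proof of part (b) leaves at most $3G=O(1)$ users. ∎

### A.4 Proof of Theorem 4.1

**Thresholds at least 1/2.** Let $S$ be a largest compatible set. By Lemma A.1, some speech point μ lies in the interval of every member of $S$. Let $k_L$ members of $S$ speak at or left of μ, and $k_R$ right of it. We try all $O(N^3)$ choices of $(\mu,k_L,k_R)$ and keep the largest set returned by the following procedure.

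Start with the pool of users whose intervals contain μ. Let $T$ consist of the $k_L$ pool users nearest μ among those at or left of it, and the $k_R$ nearest among those right of it. If there are too few, stop. If $T$ is compatible, return it. Otherwise delete an unwilling member of $T$ from the pool and repeat.

Consider the correct choice, and suppose the pool still contains $S$. On each side of μ, the set $T$ takes the nearest pool users. So every interval containing μ contains at least as many users of $T$ as of $S$. Since $|T|=|S|$, each user of $S\cap T$ is willing in $T$. No user of $S$ is ever deleted, and the procedure returns a compatible set of size $|S|$ within $N$ deletions.

**Threshold θ < 1/2.** Membership in NP is clear. We reduce from satisfiability with at most three literals per clause, where each clause is entirely positive or entirely negative. This problem is NP-complete [5].

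From left to right, place one *block* of users for each negative clause, then for each variable, then for each positive clause. A clause block has one user per literal. A variable block has a left user, meaning false, and a right user, meaning true. Let $h$ be the number of blocks.

Choose a sufficiently large $k=O(h^2)$ for which $d=\theta(k-1)+1$ is an integer. Place $d$ *anchors* left of the blocks and $k-h-d$ anchors right of them. The latter number is at least $d$ because θ < 1/2. All speech points are distinct. A set of size $k$ is compatible exactly if each member's interval contains at least $d$ members, counting that member. A larger set needs more than $d$.

Define the following *special* intervals.

* Take $O(1)$ intervals that together cover all anchors, each containing exactly $d$ anchors and no other user.
* For $1\le g\le h$, take the interval containing the last $d-g$ left anchors and the first $g$ blocks.
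* For $1\le g\le h$, take the interval containing the last $g$ blocks and the first $d-g$ right anchors.

Give each special interval to $2h+1$ anchors inside it, using different anchors for different intervals. This is possible for large $k$. Give every other anchor, and every variable user, any special interval containing them.

Consider a literal on the variable in block $g$. If it is positive, its user's interval starts at the right user of block $g$ and ends after $d-(h-g+1)$ right anchors. If it is negative, the interval starts with the last $d-g$ left anchors and ends at the left user of block $g$. By the order of the blocks, each such interval contains its owner.

Let $S$ be compatible with $|S|\ge k$. There are at most $3h$ block users, so $S$ omits at most $2h$ anchors. Hence every special interval belongs to some member of $S$. Those of the first kind force $|S|=k$ and force all anchors into $S$. So $S$ has exactly $h$ block users, and the other special intervals force exactly one per block.

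The chosen variable users define an assignment. A chosen literal user's interval contains $d$ members of $S$ exactly if that literal is true, and $d-1$ otherwise. So the assignment satisfies every clause.

Conversely, given a satisfying assignment, take all anchors, the corresponding variable users and one true literal per clause. These users form a compatible set of size $k$. ∎
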